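# A SHORT PROOF OF IDENTIFIABILITY FROM TASK SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this work, we revisit the *identifiability* of binary latent factors from sparse nonlinear tasks. Park et al. (2026) proved that, for a rich enough task distribution, minimizing the average number of coordinates used by a task recovers the true factors up to permutation and bit flips. Their proof analyzes faces of the hypercube and then applies Hall's marriage theorem. We prove the full theorem without either step. By the pigeonhole principle, the learned bits used by a task at the optimum are themselves functions of that task's true factors. Intersecting the task supports then shows that each learned bit is a function of a single factor. The same proof handles supports of unequal sizes, under a condition on the supports that is also necessary.

## 1 INTRODUCTION

A preference for simple explanations can identify a representation only if the simplest explanation is essentially unique. In multi-task learning, a natural measure of simplicity is the number of coordinates that each task reads. For example, a question about color and shape should be answerable without reading a coordinate that also encodes size.

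Why should minimizing this number separate the true factors? Lachapelle et al. (2023) answered this question for linear heads. Park et al. (2026) answered it for arbitrary heads on binary latents, in the theorem that we reprove here (their Theorem 3, stated formally as Theorem C.3 in the conference submission, to which our comparisons refer).

The difficulty is that a sufficient representation can be any permutation of the $2^d$ latent states, so its coordinates have no evident pairing with the true factors. The original proof obtains a pairing from Hall's marriage theorem (Hall, 1935), and then excludes every dependence outside the matching.

We avoid the matching by **reversing the direction of dependence**. If $k$ learned bits determine $k$ true bits, then those true bits also determine the learned ones. Hence a learned bit that is relevant to factor $i$ can be computed from the factors in *any* task support containing $i$, and these supports have only $i$ in common. Section 4 explains the idea, and Section A gives the complete proof, which uses no outside result.

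## 2 Related Works

**Identifiability from Task Sparsity.** Lachapelle et al. (2023) and Fumero et al. (2023) study disentanglement with sparse linear heads. The closest work is Park et al. (2026), whose proof is, to our knowledge, the only earlier proof of the nonlinear theorem. We keep three of their ideas and prove them again: a sufficient representation is a bijective recoding, counting anchor states gives the lower bound, and the labels on a support jointly reveal its factors. Our contribution is a shorter treatment of the equality case, which is where identifiability is established.

**Conditions on Supports.** Many identifiability results require that, for any two distinct factors, some support contains the first and omits the second. This is the subset condition of Kivva et al. (2021), the structural sparsity of Zheng et al. (2022), and the support variability of Lachapelle et al. (2023). We use the intersection form of Zheng et al. Isolating one component by intersections is also a familiar device in dictionary learning (Aharon et al., 2006). Neither the condition nor the device is new here.

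**Discrete Latent Variables.** Lee & Gu (2025) show that the subset condition is necessary in binary latent causal models. Zhang et al. (2026, Corollary 1) prove a close relative of our last step. They show that a recoding of discrete states acts coordinate-wise if, under both codings, each measurement is injective in its parents and the parent sets satisfy the subset condition. In our setting, a single task need not be injective, and no condition is assumed on the learned supports.

## 3 Preliminaries

**Problem setting (identifiability).** Let $\mathcal Z=\{0,1\}^d$, and let the ground-truth representation $\varphi^\star:\mathcal X\to\mathcal Z$ be surjective. A random task $T$ has a support $S_T\subseteq[d]$ and a function $\tilde f_T:\{0,1\}^{S_T}\to\mathcal Y$, where $\mathcal Y\subset\mathbb R$ is finite. Given a learned representation $\varphi:\mathcal X\to\mathcal Z$, we write

$$u=\varphi^\star(x),\qquad z=\varphi(x),\qquad y_T=\tilde f_T(u_{S_T}),$$

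and regard all three as functions of $x$. A *head* for $T$ is a function $g$ on $\mathcal Z$ with $g(z)=y_T$ for all $x$. We call $\varphi$ *sufficient* if every task has a head.

**Task sparsity.** The *variable support* $\operatorname{vsupp} g$ is the set of coordinates whose flip changes $g$ at some point of $\mathcal Z$. For sufficient $\varphi$, set

$$s_\varphi(T)=\min\{|\operatorname{vsupp} g| : g\text{ is a head for }T\},\qquad \mathcal L(\varphi)=\mathbb E_T[s_\varphi(T)].$$

We call $\varphi$ *disentangled* if there are a permutation $\sigma$ of $[d]$ and bijections $v_j:\{0,1\}\to\{0,1\}$ such that $z_j=v_j(u_{\sigma(j)})$ for all $j$ and all $x$.

## 4 Motivation: Why No Matching is Needed

In this section, we state the result informally and describe the two observations behind our proof. The first attaches a block of learned bits to each support (Section 4.1). The second passes from blocks to single bits (Section 4.2).

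**Theorem 1** (Park et al., 2026; informal)**.** *Suppose each task uses $k$ of the $d$ true factors, where $1\le k<d$, and the task distribution is rich enough. Then the minimum of $\mathcal L$ over sufficient representations is $k$, and the minimizers are exactly the disentangled representations.*

**Scope of Theorem 1.** "Rich enough" means that every $k$-set $S$ occurs as a support, that the tasks on $S$ jointly distinguish all values of $u_S$, and that each of them recognizes one common value $a_S$, the *anchor*. These are exactly the original hypotheses. Section A.1 states them formally, and Section A.2 contains the formal theorem and its proof.

### 4.1 The anchor selects a block of learned bits

Let $J_S$ be the set of learned bits needed to decide whether $u_S=a_S$. This event contains a fraction $2^{-k}$ of the states, so deciding it takes at least $k$ bits. Every task on $S$ decides it, and therefore reads all of $J_S$. A task that reads only $k$ bits must then read exactly $J_S$. Because $J_S$ is defined without reference to a task, we never have to compare the heads of different tasks.

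### 4.2 Intersecting the supports isolates a factor

At the optimum, $z_{J_S}$ determines the labels of the tasks on $S$, and hence $u_S$. Both are strings of $k$ bits, so $u_S$ determines $z_{J_S}$ in return.

To see why this finishes the proof, take $d=3$ and $k=2$, and choose any learned bit on which $u_1$ depends. It belongs to both $J_{\{1,2\}}$ and $J_{\{1,3\}}$. It is therefore a function of $(u_1,u_2)$ and also a function of $(u_1,u_3)$, so it is a function of $u_1$ alone. The general case is the same.

## 5 Analysis

**Q: Which parts of the original proof are removed?**

**A:** Table 1 compares the two arguments after the reduction to a bijection and the anchor count, which they share. The pigeonhole lemma is already needed for that reduction, so the removed steps are not replaced by any new tool.

Table 1: **The equality case in the two proofs.**

| Goal | Park et al. (2026) | This work |
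|---|---|---|
| Tasks on $S$ read the same bits | Show that the anchor preimage is a face, and that a face determines its fixed coordinates | They all read $J_S$ and have no bit to spare |
| Pair factors with learned bits | Verify Hall's condition for every set of factors, then apply the marriage theorem | Choose any learned bit relevant to the factor |
| Exclude other dependences | Combine the matching with a bound on unions of variable supports to get a contradiction | Reuse the pigeonhole lemma and intersect supports |

**Q: Does every $k$-set have to occur as a support?**

**A:** No. The proof needs only that the supports containing each $i$ intersect in $\{i\}$, and their sizes may differ. For instance, the $d$ cyclic intervals of length $k$ can replace all $\binom dk$ subsets. Among families of supports that cover $[d]$, this condition is also necessary (Section A.3).

## 6 Closing Remarks

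We gave a short proof that average task sparsity identifies binary latent factors. The main observation is that an optimal block of learned bits and its block of true factors determine each other, which makes a matching argument unnecessary.

Two restrictions of the original theorem remain. First, the learned and true representations have the same dimension. Second, the tasks on a support share an anchor. The arXiv version of Park et al. (2026) gives a three-bit example that is identifiable without a common anchor, and our argument does not cover it.

# A PROOFS

We use the notation of Section 3. For maps $A$ and $B$ on the same set, we say that $A$ *determines* $B$ if $A(x)=A(x')$ implies $B(x)=B(x')$. We need two standard facts, and use the first without further mention.

**Lemma A.1** (Flips)**.** *The coordinates in $J\subseteq[d]$ determine a function $g$ on $\mathcal Z$ if and only if $\operatorname{vsupp} g\subseteq J$.*

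*Proof.* Two points agree on $J$ exactly when they are joined by a sequence of flips outside $J$. So both conditions say that no such flip changes $g$. □

**Lemma A.2** (Pigeonhole)**.** *Let $A,B:\mathcal X\to\{0,1\}^m$. If $B$ is surjective and $A$ determines $B$, then $A$ is surjective and $B$ determines $A$.*

*Proof.* Write $B=r\circ A$ for a map $r$ from $\{0,1\}^m$ to itself. Since $B$ is surjective, so is $r$. Thus $r$ is a bijection, and $A=r^{-1}\circ B$. □

### A.1 The task distribution

**Assumption 1** (Park et al., 2026, Assumption 3)**.** *Let $\mathcal S=\{S:\Pr(S_T=S)>0\}$.*

1. *(Supports.) $\mathcal S$ consists of all $k$-subsets of $[d]$, where $1\le k<d$.*
2. *(Joint distinguishability.) For $S\in\mathcal S$ and distinct $a,b\in\{0,1\}^S$, we have $\Pr(\tilde f_T(a)\ne\tilde f_T(b)\mid S_T=S)>0$.*
3. *(Common anchor.) For each $S\in\mathcal S$ there is $a_S\in\{0,1\}^S$ such that, for almost every task with support $S$, the function $\tilde f_T$ takes the value $\tilde f_T(a_S)$ only at $a_S$.*

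We use condition 2 in the following form, for $S\in\mathcal S$:

$$\text{a map that determines } y_T \text{ for almost every task with support } S \text{ also determines } u_S. \tag{1}$$

Indeed, if $u_S(x)\ne u_S(x')$, then $y_T(x)\ne y_T(x')$ for a set of these tasks with positive probability, so the map must separate $x$ from $x'$.

### A.2 Proof of Theorem 1

**Theorem A.1** (Formal version of Theorem 1)**.** *Let $\varphi^\star:\mathcal X\to\mathcal Z$ be surjective and let Assumption 1 hold. Every sufficient $\varphi:\mathcal X\to\mathcal Z$ satisfies $\mathcal L(\varphi)\ge k$, and equality holds if and only if $\varphi$ is disentangled.*

*Proof.* **(Two coordinate systems.)** By sufficiency and (1), $z$ determines every $u_S$, and hence $u$. By Lemma A.2, $z$ is surjective and $u$ determines $z$. After identifying inputs with the same value of $u$, we may therefore view $u$ and $z$ as two systems of binary coordinates on one set of $2^d$ states. We write $\operatorname{vsupp}_u$ and $\operatorname{vsupp}_z$ for variable supports in these systems. The only head for $T$ is $y_T$ expressed in the coordinates $z$, so $s_\varphi(T)=|\operatorname{vsupp}_z y_T|$.

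**(Lower bound.)** For $S\in\mathcal S$, define

$$J_S=\operatorname{vsupp}_z \mathbf 1[u_S=a_S].$$

Exactly $2^{d-k}$ states satisfy $u_S=a_S$. Starting from one of them and varying $z$ outside $J_S$ produces $2^{d-|J_S|}$ of them, so $|J_S|\ge k$. By condition 3, a flip that changes this indicator also changes $y_T$, for almost every task with support $S$. For these tasks,

$$J_S\subseteq\operatorname{vsupp}_z y_T,\qquad\text{so}\qquad k\le|J_S|\le s_\varphi(T). \tag{2}$$

Hence $\mathcal L(\varphi)\ge k$. A disentangled $\varphi$ attains this bound, since $k$ of its coordinates determine $u_S$.

**(Equality.)** Suppose $\mathcal L(\varphi)=k$, so that $s_\varphi(T)=k$ almost surely. For each $S\in\mathcal S$, (2) then gives $|J_S|=k$ and $\operatorname{vsupp}_z y_T=J_S$ for almost every task with support $S$. By (1), $z_{J_S}$ determines $u_S$. By Lemma A.2, $u_S$ determines $z_{J_S}$.

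Fix $i\in[d]$. As $u_i$ is not constant, we can choose $j\in\operatorname{vsupp}_z u_i$. For every $S\in\mathcal S$ containing $i$, the block $z_{J_S}$ determines $u_i$, so $j\in J_S$, and therefore $u_S$ determines $z_j$. Thus

$$\operatorname{vsupp}_u z_j\ \subseteq\bigcap_{S\in\mathcal S:\ i\in S}S\ =\ \{i\}, \tag{3}$$

where the equality holds because $1\le k<d$. As $z_j$ is not constant, it equals $u_i$ or $1-u_i$. Different $i$ therefore give different $j$, which accounts for all $d$ coordinates of $z$. So $\varphi$ is disentangled. □

### A.3 General families of supports

The following extension is not needed for Theorem A.1.

**Theorem A.2** (General supports)**.** *Let $\varphi^\star$ be surjective, let $\mathcal S$ cover $[d]$, and assume conditions 2 and 3 of Assumption 1. The minimum of $\mathcal L$ over sufficient representations is $\mathbb E|S_T|$, and every disentangled representation attains it. There are no other minimizers if and only if*

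$$\bigcap_{S\in\mathcal S:\ i\in S}S=\{i\}\qquad\text{for every } i\in[d]. \tag{4}$$

*Proof.* The first step of the proof of Theorem A.1 uses condition 1 only to know that $\mathcal S$ covers $[d]$. The second step, with $|S|$ in place of $k$, gives $s_\varphi(T)\ge|S_T|$ almost surely, with equality for disentangled $\varphi$. A minimizer therefore has $s_\varphi(T)=|S_T|$ almost surely. The third step then applies with the same replacement, and (4) supplies the equality in (3).

For necessity, we use a conditional bit flip, as in Zhang et al. (2026). If (4) fails, there are $i\ne\ell$ such that every support in $\mathcal S$ containing $i$ also contains $\ell$. Put $z_i=u_i\oplus u_\ell$, and $z_j=u_j$ for $j\ne i$. This recoding is bijective, hence sufficient, and $z_S$ determines $u_S$ for every $S\in\mathcal S$. It is thus a minimizer that is not disentangled. □
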